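\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\Nz}{{\mathbb N}_0}

\begin{document}
\title{Threshold and Non-Threshold Equilibria for Queues\\
in Two-Phase Random Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Threshold and Non-Threshold Equilibria in Random Environment}
\institute{}
\maketitle

\begin{abstract}
We analyse the decision to join or balk in a Markovian single-server queue
whose rates are modulated by a two-phase environment, at arbitrary positive
transition rates. Customers see the queue length but not the phase. If the
phase with the slower service has the larger load, pure threshold equilibria
always exist, form an interval, and enclose all other equilibria. If it has
the smaller load, the equilibrium is unique but need not be of threshold type.
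For given service and transition rates, we find the exact maximal number of
equilibria in the first case, and the exact maximal number of queue lengths
with randomization in the second. A pure or mixed threshold equilibrium exists
for all arrival rates and rewards if and only if the sum of the transition
rates is at least the difference of the service rates. For customers who see
only the phase, we also identify the equilibrium selected in the limit of
rapid oscillations.
\end{abstract}

\section{Introduction}

We consider a first-come first-served queue with one server, driven by an
environment that alternates between phases 1 and 2 \cite{YechialiNaor1971}.
Phase $i$ has arrival rate $\lambda_i$, service rate $\mu_i$ and load
$\rho_i=\lambda_i/\mu_i$, and it ends at rate $\eta_i$. All six rates are
positive and known to the customers, and the phases are labelled so that
$\mu_1\le\mu_2$. As in Naor's model \cite{Naor}, service is worth $R>0$, time
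in the system costs $c_w>0$ per unit, and the decision to join or balk is
final.

Avrachenkov and Yechiali \cite{AY} introduced this game and studied it at
several levels of information. We use their names for three of them: a
customer sees both the queue length and the phase (FO), only the queue length
(QO), or only the phase (EO). Their structural result for the QO case
\cite[Proposition~2]{AY} is conditional. Let $p^a_{in}$ be the stationary
probability of phase $i$ and queue length $n$ under a strategy $a$. If
\begin{equation}
\label{eq:LR}
p^a_{1,n+1}\,p^a_{2n}\ \ge\ p^a_{1n}\,p^a_{2,n+1}
\end{equation}
on the support of the queue length, then the utility of joining decreases
in $n$. Hence an equilibrium that satisfies (\ref{eq:LR}) is of threshold
type. The hypothesis involves the unknown equilibrium distribution, and
\cite{AY} reduces it to a condition on the rates,
$(\mu_1-\mu_2)(\rho_1-\rho_2)\le0$, in the limit $\eta_1,\eta_2\to0$. The
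existence of threshold equilibria at finite rates, uniqueness, and the
existence of non-threshold equilibria are not decided there.

We settle these questions for all positive $\eta_1,\eta_2$ and among all
stationary strategies, without assuming (\ref{eq:LR}). For $\mu_1<\mu_2$ put
$$
\nu=\frac{\mu_2-\mu_1}{\eta_1+\eta_2},\qquad
m=\left\lceil\frac{\mu_2\eta_1}{\mu_1\eta_2+\mu_2\eta_1}\,\nu\right\rceil .
$$
\begin{enumerate}
\item If $\rho_1>\rho_2$, the pure equilibrium thresholds form a nonempty
interval, given by an explicit recursion. Every equilibrium lies between the
two extreme thresholds, and there are at most $2^{m+1}-1$ equilibria
(Theorem~\ref{th:larger}).
\item If $\rho_1<\rho_2$, condition (\ref{eq:LR}) fails in every equilibrium
in which somebody joins. Nevertheless, the equilibrium is unique, and it
randomizes at no more than $\lceil\nu\rceil$ queue lengths
(Proposition~\ref{prop:LR} and Theorem~\ref{th:smaller}).
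\item For all $\mu_1<\mu_2$ and $\eta_1,\eta_2$, both bounds are attained by
suitable arrival rates and rewards (Theorem~\ref{th:sharp}).
\item A pure or mixed threshold equilibrium exists for all transition rates
and rewards if and only if $\rho_1\ge\rho_2$. It exists for all arrival rates
and rewards if and only if $\nu\le1$ (Theorem~\ref{th:criteria}).
\end{enumerate}
In the EO case, the limiting model for rapid oscillations can have a continuum
of equilibria, and \cite{AY} asks which one is reached from finite rates.
Theorem~\ref{th:EO} gives the answer.

In \cite{Economou2013} a clearing system in an alternating environment is
analysed. The distinction according to whether the slower phase has the larger
load already appears there. In that system waiting customers cause no delay to
a newcomer, and the analysis is confined to threshold and reverse-threshold
strategies. In \cite{EconomouKanta2008} an interval of equilibrium thresholds
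is found for an unreliable server, which is the boundary case $\mu_1=0$,
$\lambda_1=\lambda_2$. Theorem~\ref{th:larger}(a) has the same form. In
\cite{Kerner2011} equilibria of the observable M/G/1 queue are shown not to be
unique in general. In \cite{Debo2014} joining probabilities that increase
locally with the queue length arise when the service time and value are
unknown and positively correlated. For the notions of following and avoiding
the crowd, see \cite{HassinHaviv}.

Our approach does not need a formula for the stationary distribution. We
rewrite the balance equations as a monotone system for the customers' beliefs
about the phase, and apply the classical method of sub- and supersolutions
(see e.g.\ \cite{Ortega1970}).

\section{FO case: expected sojourn times}

We first put the sojourn times of \cite{AY} in a convenient form. Let $E$ be
the phase and $L$ the number of customers in the system. With $j\ne i$, set
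$$
p_{i\bullet}=\frac{\eta_j}{\eta_1+\eta_2},\qquad
\bar\mu=p_{1\bullet}\mu_1+p_{2\bullet}\mu_2,\qquad
T=\frac{\bar\mu R}{c_w},
$$
$$
\theta_i=\frac{\eta_i}{\mu_i},\qquad \theta=\theta_1+\theta_2,\qquad
\delta=\frac1{1+\theta},\qquad
\pi_i=\frac{\theta_j}{\theta}=\frac{p_{i\bullet}\mu_i}{\bar\mu}.
$$
In this notation $m=\lceil\pi_2\nu\rceil$. We put $\nu=0$ when $\mu_1=\mu_2$.

Let $s_i(n)$ be the mean sojourn time of a customer who joins in phase $i$
behind $n$ others. By \cite[Proposition~1]{AY}, the vector
$s(n)=(s_1(n),s_2(n))^\top$ equals $\sum_{k=0}^nQ^ks(0)$. Here
$$
s_i(0)=\frac{\mu_j+\eta_1+\eta_2}{\mu_1\mu_2+\mu_1\eta_2+\mu_2\eta_1},
$$
and $Q$ is the $2\times2$ stochastic matrix with invariant distribution
$\pi=(\pi_1,\pi_2)$ and second eigenvalue $\delta$. Direct computation gives
$\pi s(0)=1/\bar\mu$ and $s_1(0)-s_2(0)=\nu(1-\delta)/\bar\mu$. Therefore
\begin{equation}
\label{eq:sigma}
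\sigma_n(\alpha):=\bar\mu\,[\alpha s_1(n)+(1-\alpha)s_2(n)]
=n+1+\nu(1-\delta^{n+1})(\alpha-\pi_1).
\end{equation}
Since $s(n+1)-s(n)=Q^{n+1}s(0)$ is positive, $\sigma_n(\alpha)$ is strictly
increasing in $n$ for $\alpha\in[0,1]$. If $\mu_1<\mu_2$, it is also strictly
increasing in $\alpha$, and
\begin{equation}
\label{eq:bounds}
n+1-\pi_1\nu<\sigma_n(\alpha)<n+1+\pi_2\nu,\qquad \alpha\in[0,1].
\end{equation}

\section{QO case: arbitrary transition rates}

A strategy is a sequence $a=(a_n)_{n\ge0}$, where $a_n$ is the probability of
joining at queue length (level) $n$. Let $N(a)=\inf\{n:a_n=0\}$. In the
stationary regime, a customer who finds $n\le N(a)$ others assigns to phase 1
the probability
$$
\alpha^a_n=\frac{\lambda_1p^a_{1n}}{\lambda_1p^a_{1n}+\lambda_2p^a_{2n}} .
$$
The utility of joining is $U^a_n=(c_w/\bar\mu)(T-\sigma^a_n)$, where
$\sigma^a_n=\sigma_n(\alpha^a_n)$. The strategy is a (symmetric)
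\emph{equilibrium} if
\begin{equation}
\label{eq:BR}
a_n=1\ \text{ when }\ \sigma^a_n<T,\qquad a_n=0\ \text{ when }\ \sigma^a_n>T
\end{equation}
for every $n\le N(a)$. An indifferent customer may thus randomize.

By (\ref{eq:sigma}), every equilibrium has $N(a)<\infty$. The levels above
$N(a)$ are transient, so we identify equilibria that differ only there, and
take $a_n=0$ for $n>N(a)$ unless stated otherwise. Accordingly, \emph{all
strategies in this section have finitely many nonzero entries}. The pure
threshold strategy $[N]$ has $a_n=1$ for $n<N$ and $a_n=0$ for $n\ge N$. A
\emph{threshold strategy} is any $a$ with $[l]\le a\le[l+1]$ for some $l$.
Inequalities between sequences are componentwise.

To obtain equations for the beliefs, define
$$
w_n=\mu_1p^a_{1n}+\mu_2p^a_{2n},\qquad z_n=\frac{\mu_1p^a_{1n}}{w_n},
$$
$$
\rho(x)=\rho_1x+\rho_2(1-x),\qquad \varphi(x)=\frac{\rho_1x}{\rho(x)} .
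$$
The function $\varphi$ is an increasing bijection of $[0,1]$, and
$\alpha^a_n=\varphi(z_n)$. Equating the flows between levels $n$ and $n+1$
gives
\begin{equation}
\label{eq:cut}
w_{n+1}=a_n\rho(z_n)w_n .
\end{equation}
For $n\ge1$ the balance equation of state $(1,n)$ is
$$
(a_n\rho_1+1+\theta_1)z_nw_n
=a_{n-1}\rho_1z_{n-1}w_{n-1}+z_{n+1}w_{n+1}+\theta_2(1-z_n)w_n .
$$
For $n=0$, the summand 1 on the left and the first term on the right are
absent. Put $d_n(z)=\varphi(z_n)-z_{n+1}$ for $n\ge0$ and $d_{-1}(z)=0$.
Dividing by $w_n$ and using (\ref{eq:cut}), we arrive at
\begin{equation}
\label{eq:F}
F^a_n(z):=a_n\rho(z_n)d_n(z)-d_{n-1}(z)+\theta(z_n-\pi_1)=0 .
\end{equation}
At a level $N\ge1$ with $a_N=0$, this equation gives
\begin{equation}
\label{eq:top}
z_N=\delta\varphi(z_{N-1})+(1-\delta)\pi_1,\qquad
d_{N-1}(z)=(1-\delta)(\varphi(z_{N-1})-\pi_1).
\end{equation}

We impose (\ref{eq:F}) for all $n\ge0$, including the transient levels. It can
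be written as $F^a_n(z)=z_nB_n-(1-z_n)A_n$, where
\begin{align*}
A_n&=\theta_2+\varphi(z_{n-1})+a_n\rho_2z_{n+1},\\
B_n&=\theta_1+(1-\varphi(z_{n-1}))+a_n\rho_1(1-z_{n+1}),
\end{align*}
and the middle terms are omitted for $n=0$. Thus, on $[0,1]^{\Nz}$, the
function $F^a_n$ is nonincreasing in $z_{n-1}$ and $z_{n+1}$. It has the sign
of $z_n-\Psi_n(a_n;z)$, where
$$
\Psi_n(a_n;z)=\frac{A_n}{A_n+B_n}\in(0,1)
$$
is continuous, and nondecreasing in $z$.

The system (\ref{eq:F}) involves only $\rho_i$ and $\theta_i$. Exchanging the
labels of the phases replaces $z$ by $1-z$ and $d_n$ by $-d_n$. None of the
lemmas below uses the convention $\mu_1\le\mu_2$.

\begin{lemma}
\label{lem:sub}
The system (\ref{eq:F}) has exactly one solution $z^a$ in $[0,1]^{\Nz}$, and
$0<z^a_n<1$. For $y\in[0,1]^{\Nz}$, the inequality $F^a(y)\le0$ implies
$y\le z^a$, and $F^a(y)\ge0$ implies $y\ge z^a$.
\end{lemma}
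\noindent{\bf Proof:}
The zeros of $a$ divide $\Nz$ into finite blocks $\{l,\dots,N\}$ with
$a_l,\dots,a_{N-1}>0$ and $a_N=0$. The equations of a block do not involve
later blocks.

Given a solution, define $w_n$ on the first block by $w_0=1$ and
(\ref{eq:cut}). The numbers $z_nw_n/\mu_1$ and $(1-z_n)w_n/\mu_2$ satisfy the
flow equations between levels and the balance equations of phase 1. Hence they
satisfy all the balance equations of a finite irreducible chain, and this
determines $z$ on the first block. Once $z_{l-1}$ is determined, the equations
of the block starting at $l$ have the same form, except that at its lowest
level $\theta_1$ and $\theta_2$ are replaced by $\theta_1+1-\varphi(z_{l-1})$
and $\theta_2+\varphi(z_{l-1})$. They again correspond to a finite irreducible
chain. Uniqueness follows by induction on the blocks.

If $F^a(y)\le0$, the iterates of the map $z\mapsto(\Psi_n(a_n;z))_{n\ge0}$
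started at $y$ increase to a solution, whose entries lie in $(0,1)$. The
choice $y=0$ gives existence, and uniqueness then gives $y\le z^a$ in general.
If $F^a(y)\ge0$, the iterates decrease to $z^a$.
\hfill$\Box$

\medskip

From now on $\alpha^a_n=\varphi(z^a_n)$ and $\sigma^a_n$ are defined for all
$n$. If $\rho_1=\rho_2$, then $z^a_n=\alpha^a_n=\pi_1$ solves (\ref{eq:F}).
Together with (\ref{eq:sigma}), this shows that
\begin{equation}
\label{eq:naor}
\sigma^a_n=n+1\qquad\text{if }\ \rho_1=\rho_2\ \text{ or }\ \mu_1=\mu_2 .
\end{equation}
In these two cases the utilities are those of Naor's model with service rate
$\bar\mu$, whatever the transition rates.

\begin{lemma}
\label{lem:sign}
If $\rho_1\ne\rho_2$, then $(\rho_1-\rho_2)\,d_n(z^a)>0$ for all $a$ and all
$n\ge0$.
\end{lemma}
\noindent{\bf Proof:}
By symmetry, let $\rho_1>\rho_2$, so that $\varphi(x)>x$ on $(0,1)$. Write
$z=z^a$ and $d_n=d_n(z)$. Suppose that $n\ge0$ is the first index with
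$d_n\le0$. Then $d_{n-1}\ge0$, and (\ref{eq:F}) gives $z_n\ge\pi_1$.

Whenever $d_k\le0$ and $z_k\ge\pi_1$, we have $z_{k+1}\ge\varphi(z_k)>\pi_1$,
and hence
$$
a_{k+1}\rho(z_{k+1})d_{k+1}=d_k+\theta(\pi_1-z_{k+1})<0 .
$$
So $a_{k+1}>0$ and $d_{k+1}<0$. By induction $a_k>0$ for all $k>n$, which is
impossible.
\hfill$\Box$

\medskip

The next lemma compares two strategies. Its hypothesis is needed only at the
levels where the conclusion would fail.

\begin{lemma}
\label{lem:comp}
Let $\rho_1\ne\rho_2$. If $(\rho_1-\rho_2)(a_n-b_n)\ge0$ for every $n$ with
$z^a_n>z^b_n$, then $z^a\le z^b$. Moreover, $z^a=z^b$ implies $a=b$.
\end{lemma}
\noindent{\bf Proof:}
Since $F^a(z^a)=0$, we have
\begin{equation}
\label{eq:swap}
F^b_n(z^a)=(b_n-a_n)\rho(z^a_n)d_n(z^a).
\end{equation}
Let $y=\max\{z^a,z^b\}$. If $z^a_n\le z^b_n$, the monotonicity of $F^b_n$ in
the neighbouring coordinates gives $F^b_n(y)\le F^b_n(z^b)=0$. Otherwise it
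gives $F^b_n(y)\le F^b_n(z^a)$, which is nonpositive by (\ref{eq:swap}) and
Lemma~\ref{lem:sign}. Hence $y\le z^b$ by Lemma~\ref{lem:sub}. The last
assertion follows from (\ref{eq:swap}) because $d_n(z^a)\ne0$.
\hfill$\Box$

\medskip

In particular, for $a\le b$ and every $n$,
\begin{equation}
\label{eq:crowd}
\sigma^a_n\ge\sigma^b_n\ \text{ if }\rho_1>\rho_2,\qquad
\sigma^a_n\le\sigma^b_n\ \text{ if }\rho_1<\rho_2 .
\end{equation}
Customers follow the crowd in the first case and avoid it in the second. We
can now relate condition (\ref{eq:LR}) to the loads.

\begin{proposition}
\label{prop:LR}
If $\rho_1\ge\rho_2$ and $a$ is nonincreasing, then (\ref{eq:LR}) holds and
$U^a_n$ is strictly decreasing in $n$. If $\rho_1<\rho_2$ and $a_0>0$, then
(\ref{eq:LR}) fails.
\end{proposition}
\noindent{\bf Proof:}
Condition (\ref{eq:LR}) says that $z^a_0\le\dots\le z^a_{N(a)}$. For equal
loads $z^a$ is constant and (\ref{eq:naor}) applies.

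Let $\rho_1>\rho_2$. For any strategy $a$, put $a^+=(a_1,a_2,\dots)$ and
$y_n=z^a_{n+1}$. Then $F^{a^+}_n(y)=0$ for $n\ge1$, and
$F^{a^+}_0(y)=d_0(z^a)>0$. By Lemma~\ref{lem:sub},
\begin{equation}
\label{eq:shift}
z^a_{n+1}\ge z^{a^+}_n,\qquad n\ge0 .
\end{equation}
If $a$ is nonincreasing, then $a^+\le a$, and $z^{a^+}\ge z^a$ by
Lemma~\ref{lem:comp}. Thus $z^a$ is nondecreasing, and
$\sigma^a_{n+1}\ge\sigma_{n+1}(\alpha^a_n)>\sigma^a_n$.

Let $\rho_1<\rho_2$ and $a_0>0$. Then $d_n(z^a)<0$ for all $n\ge0$, and the
equations (\ref{eq:F}) at levels $0$ and $N(a)$ give
$z^a_0>\pi_1>z^a_{N(a)}$.
\hfill$\Box$

\subsection{QO case: the slower phase has the larger load}

The equilibrium thresholds are determined by the two sequences
$$
f(n)=\sigma^{[n]}_n,\qquad g(n)=\sigma^{[n+1]}_n .
$$
They can be computed by eliminating levels from below, in the spirit of
\cite{Gaver1984}. Let $\beta_0=\theta_2$, $\gamma_0=\theta_1$ and
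$$
\beta_{n+1}=\theta_2+\frac{\rho_1\beta_n}{\rho_1\rho_2+\rho_1\beta_n+\rho_2\gamma_n},
\qquad
\gamma_{n+1}=\theta_1+\frac{\rho_2\gamma_n}{\rho_1\rho_2+\rho_1\beta_n+\rho_2\gamma_n}.
$$
For $a=[N]$ and $z=z^a$ we claim that
$a_n\rho(z_n)d_n=\beta_n(1-z_n)-\gamma_nz_n$ for $n\le N$. For $n=0$ this is
(\ref{eq:F}). If it holds at $n<N$, we divide by $\rho(z_n)$ and substitute
$\varphi(z_n)=z_{n+1}+d_n$ to get
$$
\Bigl(1+\frac{\beta_n}{\rho_2}+\frac{\gamma_n}{\rho_1}\Bigr)d_n
=\frac{\beta_n}{\rho_2}(1-z_{n+1})-\frac{\gamma_n}{\rho_1}z_{n+1}.
$$
Equation (\ref{eq:F}) then yields the claim at $n+1$. Taking $n=N$ shows that
$z^{[N]}_N=\zeta_N:=\beta_N/(\beta_N+\gamma_N)$. By (\ref{eq:top}),
$$
f(n)=\sigma_n(\varphi(\zeta_n)),\qquad
g(n)=\sigma_n\bigl(\zeta_{n+1}+\theta(\zeta_{n+1}-\pi_1)\bigr).
$$
Both sequences tend to infinity, so we may define
$$
n_L=\min\{n:f(n)\ge T\},\qquad n_U=\min\{n:g(n)>T\}.
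$$

\begin{theorem}
\label{th:larger}
Let $\mu_1<\mu_2$ and $\rho_1>\rho_2$.
\begin{enumerate}
\item[(a)] We have $n_L\le n_U$, and $[N]$ is an equilibrium if and only if
$n_L\le N\le n_U$.
\item[(b)] Every equilibrium $a$ satisfies $[n_L]\le a\le[n_U]$.
\item[(c)] An equilibrium $a$ is determined by $N(a)$ and the set
$J(a)=\{n:0<a_n<1\}$.
\item[(d)] We have $n_U-n_L\le m$, and the number of equilibria is at most
$2^{n_U-n_L+1}-1\le2^{m+1}-1$.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof:}
(a) Since $[N+1]^+=[N]$, inequality (\ref{eq:shift}) gives
$z^{[N+1]}_{n+1}\ge z^{[N]}_n$. Hence $f$ and $g$ are strictly increasing. By
(\ref{eq:crowd}) we have $g\le f$, and so $n_L\le n_U$. By
Proposition~\ref{prop:LR}, $[N]$ is an equilibrium exactly when $f(N)\ge T$
and, if $N\ge1$, $g(N-1)\le T$. This is equivalent to $n_L\le N\le n_U$.

(b) Let $l$ be the first level with $a_l<1$ and let $N=N(a)$, so that
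$[l]\le a\le[N]$. From (\ref{eq:BR}) and (\ref{eq:crowd}) we get
$T\le\sigma^a_l\le f(l)$, and thus $l\ge n_L$. If $N\ge1$, we similarly get
$g(N-1)\le\sigma^a_{N-1}\le T$, and thus $N\le n_U$.

(c) Let $a$ and $b$ be equilibria with the same $N$ and $J$. Outside $J$ we
have $a_n=b_n$. On $J$ we have $\sigma^a_n=T=\sigma^b_n$, that is,
$z^a_n=z^b_n$. Lemma~\ref{lem:comp} applies in both directions. It gives
$z^a=z^b$ and then $a=b$.

(d) Lemma~\ref{lem:sign} and (\ref{eq:top}) give $\alpha^{[n+1]}_n>\pi_1$, so
that $g(n)>n+1$. Hence, for $n_L\le n<n_U$,
$$
n+1<g(n)\le T\le f(n)<n+1+\pi_2\nu .
$$
These $n$ lie in an open interval of length $\pi_2\nu$, which contains at most
$m$ integers. By (b) and (c), the number of equilibria is at most
$\sum_{N=n_L}^{n_U}2^{N-n_L}$.
\hfill$\Box$

\medskip

Thus the equilibrium is unique if and only if $n_L=n_U$, and all equilibria
are of threshold type if $n_U\le n_L+1$.

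\subsection{QO case: the slower phase has the smaller load}

For $\mu_1<\mu_2$, the root of the equation $\sigma_n(t_n)=T$ is
\begin{equation}
\label{eq:t}
t_n=\pi_1+\frac{T-n-1}{\nu(1-\delta^{n+1})},
\end{equation}
and $U^a_n$ has the sign of $t_n-\alpha^a_n$. Let $K$ be the first level with
$t_K\le0$, and put $c_n=\varphi^{-1}(\min\{t_n,1\})$ for $n<K$. Since
$0<z^a_n<1$, we have $U^a_K<0$, and $U^a_n$ has the sign of $c_n-z^a_n$ for
$n<K$. Define a map $M$ of $[0,1]^{K+1}$ into itself by
$$
M_n(z)=\operatorname{median}\{\Psi_n(0;z),\,c_n,\,\Psi_n(1;z)\},\quad n<K,
\qquad M_K(z)=\Psi_K(0;z).
$$

\begin{theorem}
\label{th:smaller}
Let $\mu_1<\mu_2$ and $\rho_1<\rho_2$.
\begin{enumerate}
\item[(a)] There is exactly one equilibrium $a^*$.
\item[(b)] From any starting point, the iterates of $M$ converge to the same
vector $z$. Up to its first zero, the equilibrium is given by $a^*_K=0$ and
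\begin{equation}
\label{eq:recover}
a^*_n=\frac{d_{n-1}(z)+\theta(\pi_1-z_n)}{\rho(z_n)d_n(z)},\qquad n<K .
\end{equation}
\item[(c)] The equilibrium randomizes at no more than $\lceil\nu\rceil$
levels.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof:}
We start with the following claim. Suppose that at each level $n$ either
$a_n=b_n$, or both $a$ and $b$ satisfy (\ref{eq:BR}). Then $a=b$.

Indeed, let $z^a_n>z^b_n$ at a level of the second kind. Then
$\sigma^a_n>\sigma^b_n$, so that $\sigma^a_n>T$ or $\sigma^b_n<T$. This means
that $a_n=0$ or $b_n=1$, and in both cases $a_n\le b_n$.
Lemma~\ref{lem:comp} gives $z^a\le z^b$. By symmetry $z^a=z^b$, and so $a=b$.

Now let $a$ and $b$ be equilibria with $N(a)\le N(b)$. Replace $a_n$ by $b_n$
for all $n>N(a)$, which does not change $z^a_n$ for $n\le N(a)$. The claim
shows that $a=b$. Hence there is at most one equilibrium.

The map $M$ is continuous and nondecreasing, so its iterates started at
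$(0,\dots,0)$ and at $(1,\dots,1)$ converge to fixed points. Let $z$ be any
fixed point. For $n<K$, the value $z_n$ lies between $\Psi_n(0;z)$ and
$\Psi_n(1;z)$, and hence $z_n=\Psi_n(a_n;z)$ for some $a_n\in[0,1]$. Put
$a_n=0$ for $n\ge K$. The blockwise uniqueness in the proof of
Lemma~\ref{lem:sub} gives $z_n=z^a_n$ for $n\le K$.

By (\ref{eq:swap}) and Lemma~\ref{lem:sign}, the difference $\Psi_n(q;z)-z_n$
has the sign of $q-a_n$ for $n<K$ and $q\in[0,1]$. If $z_n<c_n$ and $a_n<1$,
then two of the three numbers that define $M_n(z)$ exceed $z_n$, which is
impossible. In the same way $z_n>c_n$ forces $a_n=0$. Thus $a$ satisfies
(\ref{eq:BR}) at every $n\le K$ and is an equilibrium. This proves (a).

By the claim, all fixed points lead to the same $a$, and therefore they
coincide. Any sequence of iterates lies between the two extreme ones, so it
converges to this fixed point. Formula (\ref{eq:recover}) is (\ref{eq:F})
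solved for $a_n$. This proves (b).

Finally, randomization at level $n$ requires $\sigma^{a^*}_n=T$. By
(\ref{eq:bounds}), such $n$ lie in an open interval of length $\nu$, which
gives (c).
\hfill$\Box$

\subsection{QO case: sharpness of the bounds}

To construct equilibria, we prescribe the beliefs at chosen levels and solve
(\ref{eq:F}) for the joining probabilities. This works when the loads are
large and far apart.

\begin{lemma}
\label{lem:design}
For all $\theta_1,\theta_2>0$ and $\varepsilon\in(0,1)$ there are loads
$\rho_1>\rho_2$ with the following property. Let $0\le l\le N$, let
$\tau_l,\dots,\tau_{N-1}\in(\varepsilon,1-\varepsilon)$ with
$\tau_{N-1}>\pi_1+\varepsilon$ if $l<N$, and let $J\subseteq\{l,\dots,N-1\}$.
Then there is a strategy $a$ that agrees with $[N]$ outside $J$ and satisfies
\begin{enumerate}
\item[(i)] $0<a_n<1$ and $\alpha^a_n=\tau_n$ for $n\in J$;
\item[(ii)] $\alpha^a_n<\tau_n$ for $l\le n<N$, $n\notin J$;
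\item[(iii)] $\alpha^a_N>1-\varepsilon$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof:}
Let $e=(1-\delta)\pi_1\varepsilon/2$. Choose $\rho_2>(1+\theta)/e$, and then
$\rho_1>\rho_2$ so large that $\varphi(e)>1-\varepsilon$.

Fix $z_n=\varphi^{-1}(\tau_n)$ for $n\in J$. In the other coordinates, start
from zero and iterate the maps $\Psi_n$ of the strategy $[N]$. The iterates
increase to a sequence $z$ with $F^{[N]}_n(z)=0$ for $n\notin J$. Write
$\alpha_n=\varphi(z_n)$ and $d_n=d_n(z)$. Equation (\ref{eq:F}) gives
\begin{equation}
\label{eq:small}
d_n\le\frac{1+\theta}{\rho_2}<e\qquad\text{for } n<N,\ n\notin J .
\end{equation}
We also have $z_N\ge(1-\delta)\pi_1>e$, by (\ref{eq:top}) if $N\ge1$ and
because $z_0=\pi_1$ if $N=0$. Hence $\alpha_N>1-\varepsilon$.

We show by downward induction on $n=N-1,\dots,l$ that
\begin{equation}
\label{eq:ind}
\alpha_n\ge\tau_n\ \text{ implies }\ d_n>e .
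\end{equation}
For $n=N-1$, equation (\ref{eq:top}) gives $d_{N-1}>(1-\delta)\varepsilon>e$
whenever $\alpha_{N-1}\ge\tau_{N-1}$. Suppose that (\ref{eq:ind}) holds at
$n$. Then $\alpha_n<\tau_n$ if $n\notin J$, by (\ref{eq:small}), while
$\alpha_n=\tau_n$ if $n\in J$. In both cases $\alpha_n<1-\varepsilon$, and so
$z_n<e$. If $n>l$ and $\alpha_{n-1}\ge\tau_{n-1}$, it follows that
$d_{n-1}>\varepsilon-e>e$. This completes the induction.

For $n\in J$ we now know that $z_n<e$ and $d_n>e$. Define $a_n$ by the
right-hand side of (\ref{eq:recover}). Its denominator exceeds
$\rho_2e>1+\theta$. Its numerator is at most $1+\theta$ and, since
$d_{n-1}\ge-z_n$, at least $\theta\pi_1-(1+\theta)e>0$. Thus $0<a_n<1$. With
$a$ equal to $[N]$ outside $J$, we have $F^a(z)=0$. Hence $z=z^a$, and
(i)--(iii) hold.
\hfill$\Box$

\begin{theorem}
\label{th:sharp}
Fix $\mu_1<\mu_2$, $\eta_1$, $\eta_2$ and $c_w$.
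\begin{enumerate}
\item[(a)] There are $\lambda_1,\lambda_2,R$ with $\rho_1>\rho_2$ for which
the game has exactly $2^{m+1}-1$ equilibria. Exactly $2m+1$ of them are of
threshold type.
\item[(b)] There are $\lambda_1,\lambda_2,R$ with $\rho_1<\rho_2$ for which
the unique equilibrium randomizes at exactly $\lceil\nu\rceil$ levels.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof:}
The numbers $t_n$ do not depend on the arrival rates, so we may choose $T$
first and the loads afterwards.

(a) Take $0<\xi<\pi_2\nu-m+1$, so that $\xi<1$, and put $T=H+\xi$ with a large
integer $H$. By (\ref{eq:t}),
$$
t_{H-1-k}=\pi_1+\frac{k+\xi}{\nu(1-\delta^{H-k})} .
$$
Let $l=H-m$. For large $H$ we have $t_n>1$ for $n<l$, $\pi_1<t_n<1$ for
$l\le n<H$, and $t_H<\pi_1$. Choose $\varepsilon>0$ with
$\pi_1+\varepsilon<t_n<1-\varepsilon$ for $l\le n<H$, and take the loads from
Lemma~\ref{lem:design}.

For every $N\in\{l,\dots,H\}$ and every $J\subseteq\{l,\dots,N-1\}$, apply the
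lemma with $\tau_n=t_n$. The resulting strategy has zero utility on $J$ and
positive utility at the other levels below $N$. Its utility at $N$ is negative
because $\alpha^a_N>1-\varepsilon>t_N$. We obtain $2^{m+1}-1$ distinct
equilibria, and there are no others by Theorem~\ref{th:larger}. The threshold
ones are the $m+1$ with $J=\emptyset$ and the $m$ with $J=\{N-1\}$.

(b) Let $h=\lceil\nu\rceil$. Take $0<\xi<\min\{\pi_1\nu,\ \nu-h+1\}$ and
$T=N-\pi_1\nu+\xi$. Then
$$
t_{N-1-k}=\pi_1+\frac{k+\xi-\pi_1\nu}{\nu(1-\delta^{N-k})}.
$$
This exceeds 1 for $k\ge h$, and for fixed $k$ it tends to $(k+\xi)/\nu$ as
$N\to\infty$. Let $l=N-h$. For large $N$ we thus have $t_n>1$ for $n<l$,
$0<t_n<1$ for $l\le n<N$, $t_{N-1}<\pi_1$ and $t_N<0$.

Apply Lemma~\ref{lem:design} with the phases exchanged, $\tau_n=1-t_n$,
$J=\{l,\dots,N-1\}$ and a small $\varepsilon$. This is allowed because
$\tau_{N-1}>\pi_2$. We obtain loads $\rho_1<\rho_2$ and a strategy that joins
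below $l$, randomizes with $\alpha^a_n=t_n$ on $J$, and balks at $N$. It is an
equilibrium, and it is the only one by Theorem~\ref{th:smaller}.
\hfill$\Box$

\medskip

Part (a) shows that, at finite transition rates, the condition
$(\mu_1-\mu_2)(\rho_1-\rho_2)\le0$ does not force all equilibria to be of
threshold type. Non-threshold equilibria occur for some arrival rates with
$\rho_1>\rho_2$ and some reward exactly when $\pi_2\nu>1$.

\subsection{QO case: exact conditions for threshold equilibria}

The examples above use heavy loads. The first part of the next theorem shows
that threshold equilibria can be absent under arbitrarily light loads too.

\begin{theorem}
\label{th:criteria}
Let $c_w$ be fixed.
\begin{enumerate}
\item[(a)] Fix the arrival and service rates. A threshold equilibrium exists
for all $\eta_1,\eta_2,R$ if and only if $(\mu_1-\mu_2)(\rho_1-\rho_2)\le0$.
\item[(b)] Fix the service and transition rates. A threshold equilibrium
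exists for all $\lambda_1,\lambda_2,R$ if and only if
\begin{equation}
\label{eq:fast}
\eta_1+\eta_2\ge|\mu_1-\mu_2| .
\end{equation}
Under (\ref{eq:fast}), $U^a_n$ is strictly decreasing in $n$ for every
strategy $a$, and every equilibrium is of threshold type.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof:}
(a) Sufficiency follows from Theorem~\ref{th:larger} and (\ref{eq:naor}). For
necessity, let $\mu_1<\mu_2$ and $\rho_1<\rho_2$, and let $\eta_1,\eta_2\to0$
with $\eta_1/\eta_2=C$ fixed. Any limit point of the stationary distribution
under $[N]$ has the phase marginals $p_{i\bullet}$ and solves the balance
equations without phase transitions. Hence
$p^{[N]}_{in}\to p_{i\bullet}\rho_i^n/Z_i(N)$, where
$Z_i(N)=\sum_{k=0}^N\rho_i^k$ (cf.\ \cite[Section~3.2]{AY}). For $n\le N$ this
gives
$$
\frac{\alpha^{[N]}_n}{1-\alpha^{[N]}_n}\to
\frac{\lambda_1}{C\lambda_2}\,\frac{Z_2(N)}{Z_1(N)}
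\Bigl(\frac{\rho_1}{\rho_2}\Bigr)^n .
$$
The ratio $Z_2(N)/Z_1(N)$ is strictly increasing in $N$, because
$(\rho_2/\rho_1)^k$ is strictly increasing in $k$. Also,
$\sigma_n(\alpha)\to(n+1)\bar\mu\,\psi(\alpha)$, where
$\psi(\alpha)=\alpha/\mu_1+(1-\alpha)/\mu_2$ is strictly increasing.

Choose $N\ge2$ with $(N-1)\psi(1/2)>N\psi(\rho_1/(\rho_1+\rho_2))$. Then
choose $C$ so that $\alpha^{[N]}_{N-2}\to1/2$, which makes
$\alpha^{[N]}_{N-1}\to\rho_1/(\rho_1+\rho_2)$. For sufficiently small
transition rates we have $\sigma^{[N]}_{N-1}<\sigma^{[N]}_{N-2}$, and
$\sigma^{[N-1]}_n<\sigma^{[N]}_n$ for all $n<N$. Fix such rates and choose $R$
so that
$$
\max\Bigl\{\sigma^{[N]}_{N-1},\ \max_{n<N}\sigma^{[N-1]}_n\Bigr\}
<T<\max_{n<N}\sigma^{[N]}_n .
$$

Let $a$ be a threshold strategy, with $[l]\le a\le[l+1]$ and $a_l<1$. We apply
(\ref{eq:crowd}). If $l\le N-2$, then $\sigma^a_l\le\sigma^{[N-1]}_l<T$. If
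$l=N-1$, then $\sigma^a_l\le\sigma^{[N]}_{N-1}<T$. If $l\ge N$, then
$\sigma^a_n\ge\sigma^{[N]}_n>T$ at some level $n<N$, where $a_n=1$. In each
case (\ref{eq:BR}) is violated.

(b) Condition (\ref{eq:fast}) means that $\nu\le1$. If $0<\nu\le1$, then
(\ref{eq:bounds}) gives
$$
\sigma^a_{n+1}>n+2-\pi_1\nu\ge n+1+\pi_2\nu>\sigma^a_n,
$$
and if $\nu=0$ we use (\ref{eq:naor}). So the utility is strictly decreasing,
and every equilibrium is of threshold type. An equilibrium exists by
Theorems~\ref{th:larger} and~\ref{th:smaller} and by (\ref{eq:naor}). If
$\nu>1$, Theorem~\ref{th:sharp}(b) provides a game whose only equilibrium
randomizes at two or more levels.
\hfill$\Box$

\section{EO case: selection under rapid oscillations}

A strategy is now a pair $a=(a_1,a_2)$ of joining probabilities, one for each
phase. Put $r_i=a_i\rho_i$ and $\bar r(a)=\pi_1r_1+\pi_2r_2$. The queue is
stable if and only if $\bar r(a)<1$. Its stationary distribution is then
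matrix-geometric, with finite means that are continuous in $a$
\cite{Neuts1981}. Let $u_{in}=\Prob[L=n\,|\,E=i]$ and $\ell_i=\E[L\,|\,E=i]$.
By conditional PASTA \cite{VanDoorn1988} and (\ref{eq:sigma}), a customer who
joins in phase $i$ has mean sojourn time $W_i/\bar\mu$, where
\begin{equation}
\label{eq:W}
W_i=\ell_i+1+\nu\,(1_{\{i=1\}}-\pi_1)\bigl(1-\E[\delta^{L+1}\,|\,E=i]\bigr).
\end{equation}
We set $W_i=\infty$ for an unstable queue. In an equilibrium $a_i=1$ if
$W_i<T$, and $a_i=0$ if $W_i>T$. In particular, the queue is stable in
equilibrium.

The flows between consecutive levels satisfy
\begin{equation}
\label{eq:cutEO}
\textstyle\sum_i\pi_iu_{i,n+1}=\sum_i\pi_ir_iu_{in}.
\end{equation}
Summation gives $\sum_i\pi_iu_{i0}=1-\bar r$. By (\ref{eq:cutEO}), every
$u_{in}$ therefore vanishes as $\bar r\uparrow1$, and $1/W_i$ is continuous on
$[0,1]^2$. Brouwer's theorem, applied to the projection of
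$(a_i+1/W_i-1/T)_{i=1,2}$ on $[0,1]^2$, shows that an equilibrium exists.

Let $\eta_1,\eta_2\to\infty$ with a fixed ratio, so that $\pi$, $\bar\mu$ and
$T$ stay fixed. When $0<1-1/T<\bar r(1,1)$, the equilibria of the limiting
model fill the segment
$$
\Sigma=\{a\in[0,1]^2:\bar r(a)=1-1/T\},
$$
see \cite[Section~4.1]{AY}. Define
$$
D(a)=a_1\rho_1-a_2\rho_2+\frac{\bar\mu}{\mu_1}-\frac{\bar\mu}{\mu_2}.
$$
Along $\Sigma$ this function is strictly increasing in $a_1$. Hence $|D|$ has
a unique minimizer $a^\infty$ on $\Sigma$.

\begin{theorem}
\label{th:EO}
Let $0<1-1/T<\bar r(1,1)$. As $\eta_1,\eta_2\to\infty$ with a fixed ratio,
every family of EO equilibria converges to $a^\infty$. In particular,
\begin{equation}
\label{eq:select}
a^\infty_i=\frac{(2-1/T)\mu_i-\bar\mu}{\lambda_i},\qquad i=1,2,
\end{equation}
whenever both of these numbers lie in $[0,1]$.
\end{theorem}
\noindent{\bf Proof:}
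Multiplying the balance equation of state $(i,n)$ by $n$ and summing over $n$
gives $\theta_i(\ell_i-\ell_j)=r_i-1+u_{i0}$ for $j\ne i$. Subtracting the two
identities, we get
$$
\theta(\ell_1-\ell_2)=r_1-r_2+u_{10}-u_{20}.
$$
The balance equation of state $(1,0)$ reads
$\theta_1(u_{20}-u_{10})=r_1u_{10}-u_{11}$, so that
$u_{10}-u_{20}=O(1/\theta)$. Multiplying (\ref{eq:cutEO}) by $n+1$ and summing
gives $\sum_i\pi_i(1-r_i)(\ell_i+1)=1$. Finally,
$\theta\nu=\bar\mu/\mu_1-\bar\mu/\mu_2$ and $\delta=O(1/\theta)$. With
(\ref{eq:W}), these facts yield
\begin{equation}
\label{eq:asym}
(1-\bar r(a))W_i=1+O(1/\theta),\qquad \theta(W_1-W_2)=D(a)+O(1/\theta),
\end{equation}
uniformly over all stable strategies.

Let $b$ be the limit of a sequence of equilibria along which
$\theta\to\infty$. If $\bar r(b)<1-1/T$, then by (\ref{eq:asym}) both $W_i$
are eventually below $T$, and $b=(1,1)$. If $\bar r(b)>1-1/T$, both are
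eventually above $T$, and $b=(0,0)$. Either case contradicts the hypothesis,
so $b\in\Sigma$.

If $D(b)=0$, then $b=a^\infty$. If $D(b)>0$, then eventually $W_1>W_2$, which
forces $a_1=0$ or $a_2=1$. Hence $b_1=0$ or $b_2=1$, and $b$ is the endpoint
of $\Sigma$ at which $D$ is smallest. As $D(b)>0$, again $b=a^\infty$. The
case $D(b)<0$ is symmetric. Convergence follows by compactness, and
(\ref{eq:select}) is the solution of $D(a)=0$, $\bar r(a)=1-1/T$.
\hfill$\Box$

\section{Numerical examples}

Our first example is a QO game without a threshold equilibrium. Take
$\lambda_1=10$, $\lambda_2=1640$, $\mu_1=5$, $\mu_2=20$, $\eta_1=\eta_2=1$,
$R=17$ and $c_w=125$. Then $\delta=4/5$, $\pi_1=1/5$, $\nu=15/2$ and
$T=17/10$. Under the strategy
$$
a^*=\Bigl(\frac{327}{656},\ \frac{17}{24},\ 0,\dots\Bigr)
$$
the stationary probabilities are proportional to the following numbers.
$$
\begin{array}{c|rrr}
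 & n=0 & \quad n=1 & \quad n=2\\ \hline
i=1 & 13120 & 15696 & 27795\\
i=2 & 40 & 981 & 55590
\end{array}
$$
The beliefs at the three levels are $2/3$, $4/45$ and $1/329$. By
(\ref{eq:sigma}), $\sigma^{a^*}_0=\sigma^{a^*}_1=T$ and $\sigma^{a^*}_2>2$.
Thus $a^*$ is an equilibrium that randomizes at two levels, and by
Theorem~\ref{th:smaller} there is no other.

Our second example is the EO game of \cite[Section~6]{AY}, with
$\lambda_1=0.8$, $\lambda_2=1.2$, $\mu_1=1$, $\mu_2=1.4$, $R/c_w=5/3$ and
$\eta_1/\eta_2=3/4$. Here $\bar\mu=41/35$ and $T=41/21$, and (\ref{eq:select})
gives
$$
a^\infty=\Bigl(\frac{227}{574},\ \frac{218}{287}\Bigr)\approx(0.3955,\ 0.7596).
$$
This accounts for the values $(0.395,\,0.759)$ computed there at $\eta_2=100$.

\section{Conclusion}

We described the equilibria of the QO game at all positive transition rates.
For $\mu_1<\mu_2$, the sign of $\rho_1-\rho_2$ decides whether there is an
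interval of pure threshold equilibria or a single equilibrium, possibly not of
threshold type. The ratio $\nu$ gives sharp limits on how far equilibria can
depart from the threshold form. We also found the equilibrium selected by
rapid oscillations in the EO case. Our proofs for the QO case rely on the
belief being a single number, and it remains open which of the results extend
to three or more phases. We have not addressed uniqueness in the EO case at
finite transition rates.

\end{document}
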